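# A Short Proof of Convergence to the Inertial Nash Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a population game with switching costs, an inertial Nash equilibrium is a distribution at which no change of action is worth its price. Gentile, Paccagnan, Ogunsula and Lygeros showed that simultaneous better responses converge to such a point. Their theorem assumes that each utility is a non-increasing Lipschitz function of its own action's mass, that switching costs are positive, that a fixed fraction of the dissatisfied agents at least moves at each step, and that the inflow to each action is suitably capped. In this work we derive the full theorem from one Lyapunov inequality. The Lyapunov function is the classical congestion potential, computed after an exponential change of the utility scale. Under the same assumptions, the inequality also bounds explicitly the total mass that ever switches action.

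## I. Introduction

Population games describe many small decision makers whose rewards depend on how the population is spread over a common set of actions. A basic question is whether agents who follow their own interest eventually settle. When they move simultaneously the answer is not obvious, since an attractive action can lose its appeal once everybody has arrived.

Gentile, Paccagnan, Ogunsula and Lygeros [1] study this question when every change of action has a price. Their main result [1, Thm. 3] concerns congestion-type utilities and positive switching costs. It states that better responses converge to an *inertial Nash equilibrium*, provided that the agents move neither too slowly nor too quickly. The proof establishes convergence one action at a time, and needs a separate perturbation analysis for actions whose mass tends to zero.

We treat all actions at once. We construct a bounded function that departures lower by at least twice as much as arrivals raise it. Only a finite amount of mass can therefore move, and the theorem follows in a few lines.

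**Contributions.** Under the assumptions of [1, Thm. 3], restated in Theorem 1, we obtain the following.

i) We give a short, self-contained proof of convergence to an inertial Nash equilibrium, including finite termination when the limit has full support (Theorem 1).

ii) We bound the total mass moved (Lemma 1), and hence the number of iterations at which a given share of the population is dissatisfied (Section V).

**Organization.** Section II recalls the model and discusses earlier work. Section III states the algorithm and the theorem, Section IV introduces the Lyapunov function, and Section V records two further consequences. The proofs of Lemma 1 and Theorem 1 are in the Appendix.

**Notation.** The indices $i,j$ range over $\{1,\dots,n\}$, and $k$ over the non-negative integers. We write $\mathcal S=\{x\in\mathbb R^n_{\ge0}:\sum_i x_i=1\}$, and $\mathcal S_+$ for the points of $\mathcal S$ with all entries positive.

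## II. Inertial Nash Equilibrium: Definition and Background

### A. Definition of Inertial Equilibrium

A population of unit mass is distributed over $n$ actions according to $x\in\mathcal S$. As in [1, Thm. 3], the utility of action $i$ depends on $x_i$ alone, through a function $u_i:[0,1]\to\mathbb R$. Moving from $i$ to $j$ costs $c_{ij}\ge0$, with $c_{ii}=0$.

**Definition 1** (Inertial Nash equilibrium, [1]). A point $\bar x\in\mathcal S$ is an *inertial Nash equilibrium* if, for all $i,j$,
$$
\bar x_i>0\implies u_i(\bar x_i)\ge u_j(\bar x_j)-c_{ij}. \tag{1}
$$

### B. Related Work

The only earlier proof of Theorem 1 that we know is the one in [1]. Our comparison and numbering refer to the arXiv version; we have not consulted the text of the journal version. That proof shows that the smallest utility never decreases, extracts an action whose mass converges, and recurses on the others. An extracted action whose mass tends to zero may feed the others forever, so their smallest utility need not be monotone. This is handled with an auxiliary corrected sequence and a further limit argument. We need neither the recursion nor the correction. We do reuse, and reprove in (7), one observation of [1]: the inflow cap prevents arrivals from erasing the whole advantage of their destination.

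Our Lyapunov function combines known ideas. The integral potential of a congestion game is due to Beckmann, McGuire and Winsten [2]; see [3] for its role in population dynamics. For simultaneous moves, Fischer and Vöcking [4] and Ackermann et al. [5] show that, under suitably damped protocols, overshooting cancels only part of the gain in potential. Our accounting has the same form, but the usual potential is not monotone here (Example 1). The remedy is an exponential weight, a device used by Even-Dar, Kesselman and Mansour [6] for indivisible jobs that move one at a time. No result from these works is used in our proofs.

## III. The Better-Response Algorithm

We first name the actions to which an agent is willing to move.

**Definition 2** (Envy set, [1]). For $x\in\mathcal S$, let
$$
\mathcal E_i(x)=\{j: u_i(x_i)<u_j(x_j)-c_{ij}\}
$$
if $x_i>0$, and let $\mathcal E_i(x)=\emptyset$ if $x_i=0$.

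**Algorithm 1** (Better responses, [1, Alg. 2]). Start from $x(0)\in\mathcal S$. At iteration $k$, choose masses $x_{i\to j}(k)\ge0$ that vanish unless $j\in\mathcal E_i(x(k))$. Denote the departures and arrivals by
$$
d_i(k)=\sum_j x_{i\to j}(k),\qquad a_j(k)=\sum_i x_{i\to j}(k).
$$
The choice must satisfy $d_i(k)\le x_i(k)$ for all $i$. Then set
$$
x(k+1)=x(k)-d(k)+a(k).
$$

The update preserves non-negativity and total mass, so every iterate lies in $\mathcal S$.

**Theorem 1** (Convergence of Algorithm 1, [1, Thm. 3]). *Let $L,c_{\min},\varepsilon>0$ and $0<\tau\le1$. Suppose that*

- *every $u_i$ is non-increasing and $L$-Lipschitz;*
- *$c_{ij}\ge c_{\min}$ whenever $i\ne j$;*
- *at every iteration $k$,*

$$
d_i(k)\ge\tau x_i(k)\quad\text{for all } i \text{ with } \mathcal E_i(x(k))\neq\emptyset, \tag{2a}
$$
$$
a_j(k)\le \frac{c_{\min}}{L}-\varepsilon\quad\text{for all } j. \tag{2b}
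$$

*Then the iterates have a limit $\bar x$, which is an inertial Nash equilibrium. If $\bar x\in\mathcal S_+$, then after finitely many iterations all envy sets are empty and $x(k)=\bar x$.*

In [1], the inequality (2a) is written for every $i$, although an action with an empty envy set cannot release mass. Our condition is weaker than the literal one, so both readings are covered. Since (2b) remains true when $\varepsilon$ is reduced, we assume from now on that $\varepsilon\le1$.

**Remark 1** (The margin $\varepsilon$ is needed). An example in [1, Rem. 1] shows that inflows above $c_{\min}/L$ can cause cycling. Convergence can fail even with $\varepsilon=0$. Take $n=3$, $u_i(s)=-s$, $L=1$, $\tau=1/4$, and $c_{ij}=1/4$ for $i\neq j$. With $\eta_k=2^{-k}/100$, suppose that at iteration $k$ the masses, in decreasing order, are
$$
\tfrac9{16}+\eta_k,\qquad \tfrac5{16}+\eta_{k+1},\qquad \tfrac18-\eta_k-\eta_{k+1}.
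$$
The fullest action envies the other two, and there is no other envy. Let it send $1/4$ to the middle action and $\eta_k-\eta_{k+2}$ to the emptiest. This respects (2a), and (2b) with $\varepsilon=0$. It reproduces the displayed masses at index $k+1$ with the two fullest actions exchanged, so $x(k)$ does not converge.

## IV. An Exponentially Weighted Potential

A natural plan is to show that the classical potential $\Phi(x)=\sum_i\int_0^{x_i}u_i(s)\,ds$ increases. This plan fails, because an action may release a large mass by spreading it over many destinations.

**Example 1.** Let $n=6$, $u_1(s)=1-s$, and $u_j\equiv1/3$ for $j\ge2$. Take $c_{ij}=1/4$ for $i\ne j$, $L=1$, $\varepsilon=1/20$ and $\tau=1/5$. If the whole population is on action 1, sending $1/5$ to each other action is an admissible step. It lowers $\Phi$ from $1/2$ to $1/3$.

In the example, the first agents to leave action 1 give up a low utility, while the last give up a high one. We rescale utilities so that the gain of the first outweighs any loss of the others. For $t\in\mathbb R$ and $x\in[0,1]^n$, define
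$$
w(t)=\Big(\frac{\varepsilon}{4}\Big)^{2t/(L\varepsilon)},\qquad V(x)=\sum_i\int_0^{x_i}w(u_i(s))\,ds. \tag{3}
$$
The weight $w$ is positive and decreasing, and its rate is chosen so that
$$
\frac\varepsilon2\,w\Big(t+\frac{L\varepsilon}{2}\Big)=2\,w(t+L\varepsilon). \tag{4}
$$
Let $u_{\min}$ and $u_{\max}$ be the smallest and largest values taken by the utilities on $[0,1]$.

**Lemma 1** (Descent). *Under the assumptions of Theorem 1, with $\varepsilon\le1$ and without requiring (2a), every iteration satisfies*
$$
V(x(k))-V(x(k+1))\ \ge\ w(u_{\max}+L\varepsilon)\sum_i d_i(k). \tag{5}
$$
*Consequently,*
$$
\sum_{k=0}^\infty\sum_i d_i(k)\ \le\ B:=\Big(\frac4\varepsilon\Big)^{2+2(u_{\max}-u_{\min})/(L\varepsilon)}. \tag{6}
$$

The two conditions of Theorem 1 thus have separate roles. Condition (2b) gives the trajectory finite length, and (2a) forces its limit to be an equilibrium.

## V. Extensions

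**Iteration bound.** Rate guarantees are left open in [1]. Let $m(k)$ be the total mass on actions whose envy set is non-empty at iteration $k$, so that $m(k)=0$ exactly when $x(k)$ is an inertial Nash equilibrium. Under the assumptions of Theorem 1, (2a) and (6) give $\sum_k m(k)\le B/\tau$. Hence, for every $\eta>0$, at most $B/(\tau\eta)$ iterations have $m(k)\ge\eta$. The constant $B$ involves neither $n$ nor $x(0)$. It is, however, exponential in $(u_{\max}-u_{\min})/(L\varepsilon)$, and we do not claim that it is sharp.

**Asynchronous updates.** It is noted in [1] that the agents need not move synchronously. To make this precise, suppose that action $i$ obeys (2a) on an infinite set $K_i$ of iterations and releases no mass at other times, with the remaining assumptions unchanged. Lemma 1 still applies. The proof of Theorem 1, with the limit for action $i$ taken along $K_i$, gives convergence to an inertial Nash equilibrium. If $\bar x\in\mathcal S_+$, every $d_i(k)$ is eventually zero, so the iterates are eventually constant.

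## VI. Conclusions

The convergence theorem of [1] follows from the descent of one exponentially weighted potential, which also bounds the total movement of the population. We leave open whether the exponential bound (6) can be replaced by a polynomial one under the same assumptions.

## Appendix: Proofs

### Proof of Lemma 1

Fix an iteration, drop the index $k$, and write $x^+=x(k+1)$. We perform the departures first, reaching $y=x-d\ge0$, and the arrivals second, reaching $x^+=y+a$. Put $p_i=w(u_i(x_i)+L\varepsilon)$.

*1) Departures.* The interval $[y_i,x_i]$ contains $[x_i-\varepsilon d_i/2,\,x_i]$. On the latter, $u_i(s)\le u_i(x_i)+L\varepsilon/2$, because $u_i$ is $L$-Lipschitz and $d_i\le1$. Since $w$ is positive and decreasing, (4) gives
$$
V(x)-V(y)=\sum_i\int_{y_i}^{x_i}w(u_i(s))\,ds\ \ge\ \sum_i\frac{\varepsilon d_i}{2}\,w\Big(u_i(x_i)+\frac{L\varepsilon}2\Big)=2\sum_i d_ip_i .
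$$

*2) Arrivals.* Suppose that $x_{i\to j}>0$, so that $u_j(x_j)>u_i(x_i)+c_{\min}$. Every $s\in[y_j,x_j^+]$ satisfies $s\le x_j+a_j$. As $u_j$ is non-increasing and $L$-Lipschitz, (2b) gives
$$
u_j(s)\ \ge\ u_j(x_j)-La_j\ \ge\ u_i(x_i)+L\varepsilon, \tag{7}
$$
and thus $w(u_j(s))\le p_i$. Cutting $[y_j,x_j^+]$ into pieces of length $x_{i\to j}$, one for each sender $i$, we obtain
$$
V(x^+)-V(y)=\sum_j\int_{y_j}^{x_j^+}w(u_j(s))\,ds\ \le\ \sum_{j}\sum_i x_{i\to j}\,p_i=\sum_i d_ip_i .
$$

Subtracting gives $V(x)-V(x^+)\ge\sum_i d_ip_i$, and (5) follows from $p_i\ge w(u_{\max}+L\varepsilon)$. Since $0\le V\le w(u_{\min})$ on $\mathcal S$, summing (5) over $k$ bounds the total departures by $w(u_{\min})/w(u_{\max}+L\varepsilon)=B$. ∎

### Proof of Theorem 1

We have $\|x(k+1)-x(k)\|_1\le2\sum_i d_i(k)$, and the right-hand side is summable by (6). Hence $x(k)$ converges to some $\bar x\in\mathcal S$, and $d_i(k)\to0$ for every $i$.

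Let $\bar x_i>0$. For all large $k$ we have $0\le d_i(k)<\tau x_i(k)$, so $x_i(k)>0$ and, by (2a), $\mathcal E_i(x(k))=\emptyset$. This means that
$$
u_i(x_i(k))\ge u_j(x_j(k))-c_{ij}\quad\text{for all } j.
$$
Letting $k\to\infty$ gives (1).

If $\bar x\in\mathcal S_+$, the previous paragraph applies to all $n$ actions. From some iteration on, every envy set is then empty and no mass moves, so $x(k)=\bar x$. ∎
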